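# The Critical Fraction of OR Agents in the Multiplex Linear Threshold Model on Reciprocal Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous multiplex linear threshold model (LTM), an agent with Protocol OR responds to activity in any one of $m$ layers, and an agent with Protocol AND waits for all of them. We ask how few OR agents suffice for a vanishing fraction of seeds to activate almost everyone, when the network, the protocols and the seeds can all be designed. We answer exactly for networks with symmetric weights and large degrees, which include all undirected regular networks of growing degree. For $m\ge2$, the critical fraction is $p_m=\rho_m/(1+\rho_m)$, where $\rho_m=\sum_{l\ge1}1/((l+1)(l+1/m))$. In particular, $p_2=(4\ln2-2)/(4\ln2-1)\approx0.436$. With a fraction $p$ of OR agents, the largest attainable spread on these networks is a fraction $\min\{1,p/p_m\}$ of the agents. Layers that are permutations of one another attain this limit, whereas identical layers have critical fraction $1/2$. For symmetric weights and arbitrary degrees, we prove that a fraction $m/(2m+1)$ is necessary.

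## I. Introduction

A group that senses through several modalities can protect itself against false alarms by asking for corroboration. A robot may act only when both its camera and its radio report that its neighbors have acted. This caution also slows the response to a real event, and a group with too many cautious members cannot pass an alarm along. It is natural to ask how many cautious members the best possible network can accommodate.

The linear threshold model (LTM) goes back to Granovetter [1], and Kempe et al. [2] analyzed it with random thresholds. Zhong, Srivastava and Leonard [3] defined the heterogeneous multiplex LTM, in which each agent uses Protocol OR or Protocol AND. They compared a network with repeated layers to one with permuted layers. They also found, for a six-agent network, the protocols that best balance the responses to real and spurious signals. Earlier, Lee et al. [4] had studied mixtures of OR and AND nodes with a common fixed threshold, using a tree approximation on random duplex networks. In both works the network, or its distribution, is given.

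Limits that hold across networks are known for one layer. Morris [5] showed that contagion on an undirected network requires a common threshold of at most $1/2$. Pęski [6] developed a counterpart for coordination games with random thresholds on networks of large degree. Como et al. [7] used a conservation law for edges to study the cost of a full cascade. These results concern agents that respond to a single weighted sum of their neighbors' states. In the multiplex LTM, the response also depends on how the activity is divided among the layers.

We make three contributions, all for *reciprocal* networks, meaning those with symmetric weights. First, we prove that each active OR agent accounts for at most $1/\rho_m$ active AND agents in expectation. The inequality has a correction for the seeds, and another that is $O(n/\sqrt d)$ for $n$ agents of degree $d$. The proof counts each edge with a multiplier that depends on the random thresholds at its two ends.

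Second, we construct networks with permuted layers that attain this ratio in the limit. The construction uses spatial coupling, an idea from coding theory [8], [9]. The two results determine the largest spread from a vanishing fraction of seeds at large degree, for every $m\ge2$ and every fraction of OR agents.

Third, we show that repeated layers have critical fraction $1/2$, so permuting the layers strictly helps. We also prove the lower bound $m/(2m+1)$ without any assumption on degrees. We do not determine whether small degrees can improve on $p_m$.

Sections II and III describe the networks and the model. Section IV introduces the critical constant. Section V proves the bound on spread, and Section VI shows that it is attained. Section VII treats repeated layers and small degrees. Section VIII interprets the results, and Section IX concludes.

## II. Reciprocal Multiplex Networks

A multiplex network has agent set $V=\{1,\dots,n\}$ and $m\ge2$ layers. In layer $k$, agent $i$ gives weight $w^k_{ij}\ge0$ to agent $j$, where $w^k_{ii}=0$ and $\sum_jw^k_{ij}=1$.

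**Definition 1 (Classes of networks).** A multiplex network is *reciprocal* if $w^k_{ij}=w^k_{ji}$ for all $i,j,k$. It is a *repeated network* if its layers are identical, and a *permutation network* if its layers are isomorphic.

Any network whose layers are undirected, unweighted and regular is reciprocal. To express that degrees are large, we use

$$
\omega_i^k=\Big(\sum_j(w^k_{ij})^2\Big)^{1/2},\qquad \omega=\frac1{mn}\sum_{i,k}\omega_i^k .
$$

For unweighted $d$-regular layers, $\omega=d^{-1/2}$.

**Remark 1.** Without reciprocity our question has a trivial answer. If every layer is the same directed cycle, one seed activates everyone even when all agents use Protocol AND.

## III. The Heterogeneous Multiplex LTM

In Section III-A we recall the model of [3] and state the design problem. In Section III-B we rewrite the model with one threshold per agent.

### A. Protocols and Influence Spread

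Agent $i$ has a protocol $u_i\in\{\mathrm{OR},\mathrm{AND}\}$ and thresholds $\mu_i^1,\dots,\mu_i^m$. All thresholds are independent and uniform on $(0,1)$. Let $S_t$ be the set of agents active at iteration $t$, where $S_0$ is the seed set. Active agents stay active. An inactive agent $i$ joins $S_t$ if

$$
\mu_i^k<\sum_{j\in S_{t-1}}w^k_{ij}
$$

holds for some $k$ (Protocol OR) or for every $k$ (Protocol AND). The network, protocols and seeds are fixed before the thresholds are drawn.

Let $n_{\rm OR}$ be the number of OR agents. Let $\sigma_{\rm OR}$ and $\sigma_{\rm AND}$ be the expected numbers of unseeded agents of each protocol that are active at steady state. The *influence spread* is $\sigma=|S_0|+\sigma_{\rm OR}+\sigma_{\rm AND}$.

**Definition 2 (Attainable spread).** For $p\in[0,1]$ and $\varepsilon>0$, let $s_\varepsilon(p)$ be the supremum of $\sigma/n$ over all $n$, all reciprocal $m$-layer networks, all protocols and all seed sets such that

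$$
n_{\rm OR}\le pn,\qquad |S_0|\le\varepsilon n,\qquad \omega\le\varepsilon .
$$

The *attainable spread* is $s(p)=\lim_{\varepsilon\to0}s_\varepsilon(p)$. We write $s_{\rm perm}(p)$ and $s_{\rm rep}(p)$ when the supremum is restricted to permutation networks and repeated networks, respectively.

### B. One Threshold per Agent

For $S\subseteq V$, let $z_i^k(S)=\sum_{j\notin S}w^k_{ij}$. Define

$$
h_{\rm OR}(z)=\prod_{k=1}^m z^k,\qquad h_{\rm AND}(z)=1-\prod_{k=1}^m(1-z^k).
$$

Then $g_i(S)=h_{u_i}(z_i^1(S),\dots,z_i^m(S))$ is the probability that the set $S$ fails to activate $i$. The next lemma puts the model in the general threshold form of [2].

**Lemma 1.** Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,1)$. The process in which an inactive agent $i$ joins $S_t$ when $g_i(S_{t-1})<\xi_i$ has the same law as the multiplex LTM.

*Proof.* In either process, a prescribed sequence $S_0\subseteq\dots\subseteq S_T$ occurs exactly when each unseeded agent's own thresholds satisfy a condition determined by that sequence. If $i$ enters at iteration $t$, its condition has probability $g_i(S_{t-2})-g_i(S_{t-1})$, with $g_i(S_{-1})=1$. If $i\notin S_T$, it has probability $g_i(S_{T-1})$. These probabilities agree in the two processes, and the conditions are independent across agents. ∎

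We use this representation from now on. Let $\tau_i$ be the activation time of $i$, with $\tau_i=\infty$ if $i$ stays inactive. For $i\notin S_0$, let $S^{(i)}$ be the steady state of the process in which $i$ is forbidden to activate. This set depends only on $\xi_{-i}=(\xi_j)_{j\ne i}$.

**Lemma 2.** An unseeded agent $i$ becomes active if and only if $\xi_i>g_i(S^{(i)})$. If it stays inactive, the steady state is $S^{(i)}$.

*Proof.* The original and modified processes agree until $i$ activates. Along the modified process, $g_i$ is nonincreasing and reaches $g_i(S^{(i)})$ after finitely many iterations. ∎

## IV. The Critical Constant

Define

$$
\rho=\rho_m=\sum_{l=1}^\infty\frac1{(l+1)(l+1/m)},\qquad p_m=\frac{\rho_m}{1+\rho_m},
$$

and, for $v\in[0,1]$,

$$
\zeta(v)=1-(1-v)^{1/m},\qquad \varphi(v)=\frac{\zeta(v)}{v},\qquad\varphi(0)=\frac1m .
$$

Both $\zeta$ and $\varphi$ have power series with nonnegative coefficients. The inequality of arithmetic and geometric means gives

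$$
\frac1m\sum_{k}z^k\le\zeta\big(h_{\rm AND}(z)\big), \tag{1}
$$

with equality when all $z^k$ are equal.

**Lemma 3.** We have $m/(m+1)<\rho<1$ and

$$
m\Big(1-\int_0^1\varphi\Big)=(m-1)\rho . \tag{2}
$$

Moreover, for every $\gamma\in[0,1]$,

$$
\int_0^\gamma\varphi\ge(1-\rho)\gamma+\frac{\rho\gamma^m}{m},\qquad \int_0^\gamma\zeta\ge\frac{\gamma^{m+1}}{m+1}. \tag{3}
$$

*Proof.* The bounds on $\rho$ follow from $\sum_l1/(l(l+1))=1$ and $l<l+1/m\le l(1+1/m)$, where the last inequality is strict for $l\ge2$. Expanding a geometric series gives

$$
\int_0^1\varphi=\int_0^1\frac{1-y^{1/m}}{1-y}\,dy=\sum_{l\ge1}\Big(\frac1l-\frac1{l+1/m}\Big).
$$

Subtracting this from $1=\sum_l(1/l-1/(l+1))$ leaves $(1-1/m)\rho$, which proves (2).

For (3), let $q\ge1$ be an integer. Let $f$ be a power series with nonnegative coefficients such that $f(1)=1$ and $\int_0^1f=1/(q+1)$. Every integer power of $v$ is convex on $(0,1]$, so $f(v)/v^q$ is convex there. Hence $\{v\in(0,1]:f(v)\le v^q\}$ is an interval containing $1$. The function $\gamma\mapsto\int_0^\gamma(f(v)-v^q)\,dv$ is therefore first nondecreasing and then nonincreasing. It vanishes at $0$ and $1$, so it is nonnegative.

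For the first inequality take $f=(\varphi-1+\rho)/\rho$ and $q=m-1$. The constant coefficient is positive because $1-\rho<1/m$, and $\int_0^1f=1/m$ by (2). For the second take $f=\zeta$ and $q=m$. ∎

## V. Bounding Influence Spread

In Section V-A we recall how edges are counted on one layer. In Section V-B we introduce a weighted count and use it to bound multiplex influence spread.

### A. Monoplex Edge Counting

Order the agents of an undirected network by activation time, and assign each edge to its later end. The total assigned weight does not depend on the order [7, Prop. 5.1], and each unseeded active agent must receive at least its threshold. This is the reason for the bound $1/2$ in [5].

The same count applies to a multiplex network, as we show in Section VII. There it yields $m/(2m+1)$, which is smaller than $p_m$.

### B. Multiplex Edge Counting

Order the agents by increasing $\tau_i$, and break all ties by decreasing $\xi_i$. This includes ties among the agents that stay inactive. Write $j\succ i$ if $j$ comes after $i$.

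**Definition 3 (Charge).** The *charge* of agent $i$ is

$$
c_i=\sum_{k=1}^m\sum_{j\succ i}\frac{w^k_{ij}}{\max\{\xi_i,\xi_j\}} .
$$

In a reciprocal network, the total charge does not depend on the order. Since $\mathbb E[1/\max\{\xi_i,\xi_j\}]=2$ for $i\ne j$,

$$
\sum_i\mathbb E\,c_i=mn . \tag{4}
$$

We will show that activation lowers the expected charge of an AND agent below the average $m$, and raises that of an OR agent by a limited amount. Both statements hold up to a sampling error, which we now define. Let

$$
\Delta_i^k(y)=\Big(\sum_jw^k_{ij}\mathbf 1\{\xi_j\le y\}-y\Big)_+,\qquad R_i=\sum_k\int_0^1\frac{\Delta_i^k(y)}{y}\,dy .
$$

These quantities depend only on $\xi_{-i}$. The expression in parentheses has mean zero and variance at most $y(\omega_i^k)^2$. Thus $\mathbb E\Delta_i^k(y)\le\omega_i^k\sqrt y/2$, and

$$
\mathbb E R_i\le\sum_k\omega_i^k . \tag{5}
$$

For the next two lemmas, fix $i\notin S_0$ and condition on $\xi_{-i}$. Write $z^k=z_i^k(S^{(i)})$, $g=g_i(S^{(i)})$ and $v=\xi_i$. By Lemma 2, agent $i$ activates with conditional probability $1-g$.

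If $v\le g$, then every $j\succ i$ lies outside $S^{(i)}$ and has $\xi_j\le v$. Hence

$$
c_i\le\sum_k\frac{\min\{z^k,v\}+\Delta_i^k(v)}{v}\qquad(v\le g). \tag{6}
$$

If $v>g$, then every $j\succ i$ lies outside $S_{\tau_i-1}$. So the weights $b^k=\sum_{j\succ i}w^k_{ij}$ satisfy

$$
h_{u_i}(b)\le g_i(S_{\tau_i-1})<v\qquad(v>g). \tag{7}
$$

**Lemma 4.** If $u_i=\mathrm{AND}$, then

$$
\mathbb E[c_i\mid\xi_{-i}]\le m-(m-1)\rho\,(1-g)+R_i .
$$

*Proof.* For $v>g$, inequalities (1) and (7) give $c_i\le\sum_kb^k/v\le m\varphi(v)$. For $v\le g$, inequality (1) gives $\sum_k\min\{z^k,v\}\le m\min\{\zeta(g),v\}$. Use (6) and integrate over $v$, noting that $\zeta(g)\le g$. This yields $\mathbb E[c_i\mid\xi_{-i}]\le mJ(g)+R_i$, where

$$
J(g)=\zeta(g)+\zeta(g)\ln\frac{g}{\zeta(g)}+\int_g^1\varphi .
$$

The function $J$ is continuous on $[0,1]$, with $J(0)=\int_0^1\varphi$ and $J(1)=1$. Its derivative is $J'(g)=\zeta'(g)\ln(g/\zeta(g))$. Put $x=(1-g)^{1/m}$. Integrating $J'$ from $g$ to $1$ with the substitution $y=1-\zeta$ gives

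$$
1-J(g)=D(x),\qquad D(x)=\int_0^x\ln(1+y+\dots+y^{m-1})\,dy .
$$

By rescaling and the concavity of the logarithm,

$$
D(x)\ge x\int_0^1\ln\big(1+x^{m-1}(y+\dots+y^{m-1})\big)\,dy\ge x^mD(1).
$$

Finally, $x^m=1-g$, and $mD(1)=m(1-J(0))=(m-1)\rho$ by (2). ∎

**Lemma 5.** If $u_i=\mathrm{OR}$, then

$$
\mathbb E[c_i\mid\xi_{-i}]\le m+(m-1)(1-g)+R_i .
$$

*Proof.* Let $v>g$. By (7), $\prod_kb^k<v$, so we can choose $y_k\in[b^k,1]$ with $\prod_ky_k=v$. In particular, each $y_k\ge v$. For every $j$,

$$
\frac1{\max\{v,\xi_j\}}\le\frac1{y_k}+\int_v^{y_k}\frac{\mathbf 1\{\xi_j\le y\}}{y^2}\,dy,
$$

with equality when $\xi_j\le y_k$. Multiply by $w^k_{ij}$ and sum over $j\succ i$. The contribution of layer $k$ to $c_i$ is at most

$$
\frac{b^k}{y_k}+\int_v^{y_k}\frac{y+\Delta_i^k(y)}{y^2}\,dy\le1+\ln\frac{y_k}{v}+\int_v^1\frac{\Delta_i^k(y)}{y^2}\,dy .
$$

When we sum over the layers, the $y_k$ enter only through their product. Thus

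$$
c_i\le m+(m-1)\ln\frac1v+\sum_k\int_v^1\frac{\Delta_i^k(y)}{y^2}\,dy\qquad(v>g).
$$

For $v\le g$, (6) gives $c_i\le m+\sum_k\Delta_i^k(v)/v$. The lemma follows by integrating over $v$, because $\int_g^1\ln(1/v)\,dv\le1-g$ and

$$
\int_g^1\!\int_v^1\frac{\Delta_i^k(y)}{y^2}\,dy\,dv\le\int_g^1\frac{\Delta_i^k(y)}{y}\,dy .
$$

∎

**Theorem 1.** For every reciprocal network with $m\ge2$ layers, every choice of protocols and every seed set,

$$
\rho_m\,\sigma_{\rm AND}\le\sigma_{\rm OR}+\frac m{m-1}\big(|S_0|+\omega n\big).
$$

*Proof.* For a seed, summing over all $j$ in Definition 3 gives $\mathbb E c_i\le2m$. Combining this with (4), (5) and Lemmas 4 and 5,

$$
mn\le mn+m|S_0|+(m-1)(\sigma_{\rm OR}-\rho\,\sigma_{\rm AND})+m\omega n .
$$

Rearranging gives the result. ∎

**Remark 2.** Reciprocity was used only in (4). Suppose instead that $d_iw^k_{ij}=d_jw^k_{ji}$ for some positive numbers $d_i$. This holds for undirected, unweighted networks in which agent $i$ has degree $d_i$ in every layer. Then $\sum_id_i\mathbb E c_i=m\sum_id_i$. So Theorem 1 holds with agent $i$ counted with weight $d_i$ in each of its four terms.

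## VI. Networks That Attain the Bound

In Section VI-A we reduce spread on block networks to a fixed-point equation. In Section VI-B we bound fixed points for blocks coupled along a ring. In Section VI-C we give the construction.

### A. Block Networks

Fix a finite set of classes. Give each class $a$ a protocol $u_a$, and declare some classes to be seeded. Fix stochastic matrices $\pi^1,\dots,\pi^m$ indexed by the classes. We consider sequences of networks with $N\to\infty$ and $n=O(N)$, whose layers are undirected, unweighted and $N$-regular. In layer $k$, each agent of class $a$ has $\pi^k_{ab}N$ neighbors in class $b$.

For a vector $g$ with entries in $[0,1]$, consider the equations

$$
g_a=\begin{cases}0,&a\text{ seeded},\\ h_{u_a}\big((\pi^1g)_a,\dots,(\pi^mg)_a\big),&a\text{ unseeded}.\end{cases} \tag{8}
$$

The next lemma is a standard mean-field limit.

**Lemma 6.** If $g=0$ is the only solution of (8), then $\sigma/n\to1$ as $N\to\infty$.

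*Proof.* Let $g(0)$ be the indicator of the unseeded classes, and obtain $g(t+1)$ from $g(t)$ by the right side of (8). By monotonicity and continuity, $g(t)$ decreases to a solution of (8), and hence to $0$.

Let $a(i)$ be the class of $i$. It suffices to prove the following for each fixed $t$ and $\eta>0$: with probability tending to $1$, every agent with $\xi_i>g_{a(i)}(t)+\eta$ belongs to $S_t$. This is clear for $t=0$.

Suppose it holds for $t$, and apply it with $\eta'=\eta/(2m)$. By Hoeffding's inequality and a union bound over the $O(N)$ pairs $(i,k)$, with probability tending to $1$ all pairs satisfy

$$
z_i^k(S_t)\le\sum_jw^k_{ij}\mathbf 1\{\xi_j\le g_{a(j)}(t)+\eta'\}\le(\pi^kg(t))_{a(i)}+2\eta' .
$$

Both functions $h$ are nondecreasing and $1$-Lipschitz in each coordinate. So $g_i(S_t)\le g_{a(i)}(t+1)+\eta$ for every unseeded $i$, which proves the statement for $t+1$. ∎

### B. Coupled Blocks

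Fix integers $L>\ell\ge1$ and $q\ge1$. For a sequence $g$ indexed by $\mathbb Z_L$ or $\mathbb Z$, let

$$
\bar g_a=\frac1\ell\sum_{e=0}^{\ell-1}g_{a+e},\qquad Y^q_j(g)=\frac1\ell\sum_{e=0}^{\ell-1}(\bar g_{j-e})^q .
$$

The following is a version of the threshold saturation argument of [8], [9]. We give a direct proof, since $\zeta$ and $\varphi$ are not smooth at $1$.

**Lemma 7.** Let $f$ be continuous and nondecreasing on $[0,1]$. Suppose $g:\mathbb Z_L\to[0,1]$ vanishes at $\ell$ consecutive positions, and $f(g_j)\le Y_j^q(g)$ whenever $g_j>0$. Then $\gamma=\max_jg_j$ satisfies

$$
\int_0^\gamma f\le\gamma^{q+1}\Big(\frac1{q+1}+\frac1\ell\Big).
$$

*Proof.* Label the remaining positions $1,\dots,L-\ell$, and extend $g$ by zero from these positions to $\mathbb Z$. The hypothesis is preserved, because $Y_j^q$ involves only positions within distance $\ell-1$ of $j$.

Let $v_j=\max_{a\le j}g_a$, which increases from $0$ to $\gamma$. If $v_j>v_{j-1}$, then $v_j=g_j>0$, so $f(v_j)\le Y_j^q(g)\le Y_j^q(v)$. Therefore

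$$
\int_0^\gamma f\le\sum_j(v_j-v_{j-1})\,Y^q_j(v)=\sum_a(\bar v_a)^q\,(\bar v_a-\bar v_{a-1}).
$$

The last expression is an upper Riemann sum for $\int_0^\gamma y^q\,dy$, with mesh at most $\gamma/\ell$. It exceeds the integral by at most $\gamma^{q+1}/\ell$. ∎

### C. Permutation Networks

In our construction, the AND agents form blocks around a ring. Each OR agent is attached to one block in each layer, and its blocks lie close together.

**Theorem 2.** Let $r\in(\rho_m,1)$ be rational and let $\varepsilon>0$. There is a permutation network with undirected, unweighted, regular layers, together with protocols and seeds, such that

$$
n_{\rm OR}=\frac{r}{1+r}\,n,\qquad|S_0|\le\varepsilon n,\qquad\omega\le\varepsilon,\qquad\sigma\ge(1-\varepsilon)n .
$$

*Proof.* Fix integers $\ell>2/(r-\rho)$ and $L>\max\{\ell,\ell/\varepsilon\}$. Let $N$ be even and such that $rN/\ell^m$ is an integer. The classes are as follows.

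1. For each $j\in\mathbb Z_L$, there is a block $A_j$ of $N$ AND agents. The seeds are $\ell$ consecutive blocks.
2. For each $a\in\mathbb Z_L$ and $e\in\{0,\dots,\ell-1\}^m$, there is a class $O_{a,e}$ of $rN/\ell^m$ OR agents.

In layer $k$, join every agent of $O_{a,e}$ to every agent of $A_{a+e_k}$. In every layer, also place a copy of one fixed $(1-r)N$-regular graph on each block.

In each layer, each block is joined to exactly $rN$ OR agents. So every layer is $N$-regular and consists of $L$ disjoint copies of the same graph. We have $n=(1+r)LN$, $n_{\rm OR}=rLN$, $|S_0|=\ell N\le\varepsilon n$ and $\omega=N^{-1/2}$. By Lemma 6, it remains to show that (8) has only the zero solution.

Take any solution, and let $g_j$ be its value on $A_j$. Its value on $O_{a,e}$ is $\prod_kg_{a+e_k}$. Average this product over the classes joined to $A_j$ in layer $k$, which are those with $a=j-e_k$. The result is $g_jY_j^{m-1}(g)$, whichever $k$ we choose. Hence, for an unseeded block, (8) reads

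$$
\zeta(g_j)=(1-r)g_j+r\,g_j\,Y_j^{m-1}(g).
$$

Where $g_j>0$, this says that $(\varphi(g_j)-1+r)/r=Y_j^{m-1}(g)$. By (3) and Lemma 7, $\gamma=\max_jg_j$ satisfies

$$
(1-\rho)\gamma+\frac{\rho\gamma^m}m\le\int_0^\gamma\varphi\le(1-r)\gamma+r\gamma^m\Big(\frac1m+\frac1\ell\Big).
$$

It follows that

$$
\frac{(r-\rho)\gamma}2\le(r-\rho)\Big(\gamma-\frac{\gamma^m}m\Big)\le\frac\gamma\ell .
$$

Our choice of $\ell$ forces $\gamma=0$, so the solution vanishes on every class. ∎

We can now determine the attainable spread.

**Theorem 3.** For every $m\ge2$ and $p\in[0,1]$,

$$
s(p)=s_{\rm perm}(p)=\min\{1,\ p/p_m\}.
$$

*Proof.* Since $\sigma_{\rm OR}\le n_{\rm OR}$ and $1+1/\rho=1/p_m$, Theorem 1 gives $s_\varepsilon(p)\le p/p_m+(1+4/\rho)\varepsilon$. This proves the upper bound.

If $p>p_m$, apply Theorem 2 with $r$ so close to $\rho$ that $r/(1+r)\le p$.

If $0<p\le p_m$, start from the network of Theorem 2. Add disjoint cliques of $N+1$ unseeded AND agents, the same in every layer, until the fraction of OR agents is at most $p$. The result is an $N$-regular permutation network with at most $n_{\rm OR}/p+N+1$ agents. Since $N+1\le n/L\le\varepsilon n$, its expected active fraction is at least

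$$
(1-\varepsilon)\Big(\frac{r}{(1+r)p}+\varepsilon\Big)^{-1}.
$$

Let $\varepsilon\to0$ and then $r\downarrow\rho$. ∎

## VII. Repeated Networks and Small Degrees

In Section VII-A we use the unweighted count of Section V-A to obtain bounds for all degrees. In Section VII-B we show that this count is sharp for repeated networks.

### A. Bounds for All Degrees

**Proposition 1.** For every reciprocal network with $m\ge2$ layers, every choice of protocols and every seed set,

$$
\frac m{m+1}\,\sigma_{\rm AND}\le\sigma_{\rm OR}+\frac m{m-1}|S_0| . \tag{9}
$$

If the network is also repeated, then

$$
\sigma_{\rm AND}\le n_{\rm OR}+\frac{m+1}{m-1}|S_0| . \tag{10}
$$

*Proof.* Let

$$
c_i'=\sum_{k,j}w^k_{ij}\Big(\mathbf 1\{\tau_j<\tau_i\}+\tfrac12\mathbf 1\{\tau_j=\tau_i\}\Big),
$$

where two infinite times count as equal. By reciprocity, $\sum_i(c_i'-m/2)=0$. A seed contributes at least $-m/2$ to this sum.

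For any set $S$, the total weight $\sum_k(1-z_i^k(S))$ is at least $\beta(1-g_i(S))$, where we may take the following increasing functions:

- $\beta(F)=mF^{1/m}$ for an AND agent, by (1);
- $\beta(F)=F$ for an OR agent, by the union bound;
- $\beta(F)=m\zeta(F)$ for an OR agent in a repeated network, where all $z_i^k(S)$ are equal.

Fix $i\notin S_0$, condition on $\xi_{-i}$, and let $F=1-g_i(S^{(i)})$. If $\xi_i>1-F$, then $i$ activates and $c_i'\ge\beta(1-\xi_i)$. Otherwise $c_i'\ge(m+\beta(F))/2$, by Lemma 2. Thus

$$
\mathbb E[c_i'\mid\xi_{-i}]-\frac m2\ge K(F):=\int_0^F\beta+\frac{(1-F)\beta(F)}2-\frac{mF}2 .
$$

Put $\kappa=m(m-1)/(2(m+1))$. In the first case, for $x=F^{1/m}>0$,

$$
K(F)=F\Big(\kappa x+\frac m2(x^{1-m}-1)\Big)\ge\kappa F,
$$

because $x^{1-m}-1\ge1-x$ and $m/2\ge\kappa$. Also $K(0)=0$. In the second case, $K(F)=-(m-1)F/2$. In the third case, $K'(F)=-(m-1)(1-F)^{1/m}/2\le0$, so $K(F)\ge K(1)=-\kappa$.

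Taking expectations and summing over the agents gives (9) from the first two cases, and (10) from the first and third. ∎

**Corollary 1.** Consider any sequence of reciprocal $m$-layer networks, protocols and seeds with $|S_0|/n\to0$ and $\sigma/n\to1$. Then $\liminf n_{\rm OR}/n\ge m/(2m+1)$.

*Proof.* By (9), $\sigma\le(2+1/m)\,n_{\rm OR}+O(|S_0|)$. ∎

### B. Repeated Networks

A repeated network behaves as one layer in which an OR agent's threshold is the minimum of $m$ uniform variables, and an AND agent's is their maximum. An even mixture has mean threshold $1/2$, so the next result is in keeping with [5], [6].

**Proposition 2.** For every $m\ge2$ and $p\in[0,1]$, $s_{\rm rep}(p)=\min\{1,2p\}$.

*Proof.* The upper bound follows from (10).

For the lower bound, fix a rational $\delta\in(0,1)$ and integers $\ell>(m+1)/\delta$ and $L>\ell/\delta$. For each $j\in\mathbb Z_L$, take a block $A_j$ of $N$ AND agents, a block $O_j$ of $(1-\delta)N$ OR agents, and a block $E_j$ of $\delta N$ seeded AND agents. Also seed $\ell$ consecutive blocks $A_j$.

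Join $E_j$ completely to $A_j$. For $0\le e<\ell$, join $O_a$ to $A_{a+e}$ by a bipartite graph with degree $N/\ell$ on the side of $O_a$ and degree $(1-\delta)N/\ell$ on the other side. Such a graph exists for suitably divisible $N$. Use the resulting $N$-regular graph in every layer. The fraction of OR agents is $(1-\delta)/2$, and the fraction of seeds is at most $\delta$.

If a solution of (8) equals $g_j$ on $A_j$, then it equals $(\bar g_a)^m$ on $O_a$. So $\zeta(g_j)=(1-\delta)Y_j^m(g)$ on the unseeded blocks. By (3) and Lemma 7, $\gamma=\max_jg_j$ satisfies

$$
\frac{\gamma^{m+1}}{(1-\delta)(m+1)}\le\gamma^{m+1}\Big(\frac1{m+1}+\frac1\ell\Big).
$$

Our choice of $\ell$ forces $\gamma=0$, and Lemma 6 gives $\sigma/n\to1$. Letting $\delta\to0$ proves the claim for $p\ge1/2$. For $0<p<1/2$, first add cliques of AND agents as in the proof of Theorem 3. ∎

## VIII. Sensitivity and Robustness

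In [3], a real signal appears in every layer and a spurious signal appears in only one. When the group is inactive, a spurious signal of weight $1$ activates the agent that senses it exactly when that agent uses Protocol OR. The fraction $p$ of OR agents is therefore the probability that a spurious signal at a uniformly chosen agent produces a response. A real signal activates every agent that senses it, so those agents act as seeds.

With these measures, Theorem 3 gives the exact tradeoff on reciprocal networks of large degree. If the probability of a false response is at most $p$, a real signal delivered to a small, well-chosen set of agents can reach a fraction $\min\{1,p/p_m\}$ of the group, and no more.

Table I compares the fractions of OR agents needed to reach almost everyone. Summing the series gives $\rho_2=4\ln2-2$. Expanding it in $1/m$ gives

$$
p_m=\frac12-\frac{\pi^2-6}{24m}+O(m^{-2}).
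$$

Since $p_m$ increases with $m$, the benefit of permuting the layers is greatest for duplex networks.

**Table I.** Fraction of OR agents needed on reciprocal networks.

| Layers $m$ | Lower bound, any degrees | Exact, large degrees ($p_m$) | Exact, repeated layers |
|---|---|---|---|
| 2 | 0.4000 | 0.4359 | 0.5 |
| 3 | 0.4286 | 0.4542 | 0.5 |
| 4 | 0.4444 | 0.4644 | 0.5 |
| 10 | 0.4762 | 0.4847 | 0.5 |

## IX. Conclusion

We have determined the largest spread that a vanishing fraction of seeds can produce in the heterogeneous multiplex LTM on reciprocal networks of large degree. Reaching almost every agent requires a fraction $p_m$ of OR agents. Permuted layers attain this limit, while repeated layers require one half. Without the assumption of large degree, the critical fraction lies between $m/(2m+1)$ and $p_m$, and its exact value remains open.

## References

[1] M. Granovetter, "Threshold models of collective behavior," *American Journal of Sociology*, vol. 83, pp. 1420–1443, 1978.

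[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003, pp. 137–146.

[3] Y. D. Zhong, V. Srivastava, and N. E. Leonard, "Influence spread in the heterogeneous multiplex linear threshold model," arXiv:2008.04383, 2020.

[4] K.-M. Lee, C. D. Brummitt, and K.-I. Goh, "Threshold cascades with response heterogeneity in multiplex networks," arXiv:1403.3472, 2014.

[5] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, pp. 57–78, 2000.

[6] M. Pęski, "Random utility coordination games on networks," *Theoretical Economics*, vol. 20, pp. 583–622, 2025.

[7] G. Como, S. Durand, and F. Fagnani, "Intervention problems in the linear threshold model: A general formulation and new results," arXiv:2609.17146, 2026.

[8] S. Kudekar, T. J. Richardson, and R. L. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Transactions on Information Theory*, vol. 57, no. 2, pp. 803–834, 2011.

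[9] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled scalar recursions," arXiv:1204.5703, 2012.
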